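\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\operatorname{Var}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\cost}{\mathrm{cost}}

\title{The Cost of SGLD: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic Gradient Langevin Dynamics (SGLD) approximates a posterior built from
$N$ observations while reading only a few of them per step. Nagapetyan et al.\
(2017) stated bounds on the cost of estimating a Lipschitz functional of a
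strongly log-concave posterior to root mean squared error $\epsilon$, with and
without control variates. We give an elementary proof of their bounds for
$\epsilon$ of order $N^{-1/2}$ or larger, the range on which their main
conclusions rest. The rest of their theorem cannot be proved as stated: it fails
in a Gaussian model at $\epsilon=N^{-a}$ for every $a>1/2$. Our proof gives the
sharp replacement. With $\delta=\min(1,\epsilon\sqrt N)$, the cost is at most of
order $N\delta^{-3}\log(2/\delta)$ for every batchsize, and of order
$\delta^{-3}\log(2/\delta)$ with control variates. For small $\delta$ the Gaussian
model attains both orders. The argument stays in discrete time and rests on
Bessel's inequality, Taylor's formula and an integration by parts.
\end{abstract}

\section{Introduction}

When a posterior distribution depends on many observations, its gradient is
expensive to evaluate. The SGLD algorithm of \citet{WT} estimates the gradient
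from a random batch of the data. Each step becomes cheaper, but the added noise
forces a smaller stepsize. \citet{NDHVSZ} weighed these two effects for strongly
log-concave models. They concluded that, for accuracies comparable to the width of
the posterior, plain subsampling saves nothing, while a control variate at the
mode saves a factor $N$. Their main theorem, the last one of their Section~4, also
states cost bounds for all finer accuracies.

Their argument couples the chain to the Langevin diffusion. The same approach was
developed in Wasserstein distance by \citet{DK}, \citet{BFFN} and \citet{BDM}, and
\citet{DMM} gave an alternative based on convex optimisation over measures. In
these bounds the gradient noise contributes a bias of order $h^{1/2}$, where $h$
is the stepsize. \citet{MNSWZ} recently returned to the cost question, assuming
bounded third derivatives. Their upper bounds vary with the batchsize. For small
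batches and $\epsilon<N^{-1/2}$ they are of order
$\epsilon^{-4}N^{-1}\log\epsilon^{-1}$.

A sharp cost bound requires a bias of order $h$. The shortest earlier route we
know that avoids third derivatives has two parts. \citet{PeW} treat full
gradients. They couple the chain to the diffusion, decompose the local error using
spectral calculus for the generator, and remove an auxiliary regularity assumption
by approximation. \citet{PaWb} add the gradient noise, using optimal couplings at
each step and a Gaussian convolution inequality from \citet{PaWa}. These results
hold in the Wasserstein distance $W_2$, and they depend better than ours on the
dimension and the condition number. They could replace our bias estimate for full
gradients and for control variates. Their first-order bound needs a fourth moment
of the gradient noise, however, and for plain subsampling the assumptions of
\citet{NDHVSZ} control only the second moment at the required scale.

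Here a single estimate, Lemma~\ref{lem:hess}, controls both the discretisation
error and the subsampling error. We use no diffusion process, spectral theory or
optimal transport, and we never need an invariant measure for the chain. Second
moments of the noise suffice. \citet{PaWb} show that they do not suffice for a
first-order bound in $W_2$, so it matters that we work directly with Lipschitz
test functions.

Several ingredients are classical. Summing one-step weak errors goes back to
Lindeberg and, for Euler schemes, to \citet{TT}. Versions based on the Poisson
equation appear in \citet{MST} and \citet{VZT} and, for Lipschitz test functions,
in \citet{GDVM} and \citet{YWLK}. Lemma~\ref{lem:smooth} is a discrete form of the
reverse Poincar\'e inequality \citep[Section~4.7]{BGL}; see \citet{AC} for sharp
regularity estimates for the Euler kernel. Interpolating one step with a frozen
drift is also standard \citep{D}. The simplification comes from applying Duhamel's
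formula to the gradient of the Euler semigroup, so that the Hessian of the
potential is never differentiated, and from the exact identity
\eqref{eq:identity}.

Section~\ref{sec:background} gives the setting, the results and the assumptions.
Sections~\ref{sec:full} and~\ref{sec:sub} contain the whole proof of the upper
bounds. Section~\ref{sec:gauss} proves the matching lower bound, and
Section~\ref{sec:conclusion} concludes.

\section{Background and Main Results}\label{sec:background}

Let $\pi\propto e^{U}$ be a density on $\R^d$ with mode $x^*$, where
$U=\sum_{i=1}^N U_i$ is smooth and $N\ge2$. We study the recursion
\begin{equation}\label{eq:sgld}
\theta_{k+1}=\theta_k+h\,\frac Nn\sum_{i\in\tau_k}b_i(\theta_k)+\sqrt{2h}\,\xi_k .
\end{equation}
The $\xi_k$ are standard Gaussian vectors and the $\tau_k$ are uniformly random
subsets of $\{1,\dots,N\}$ of size $n$. They are independent of each other and of
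$\theta_0$. There are two choices of $b_i$, and we attach a number $\nu\ge1$ to
each:
\[
\begin{array}{lll}
\text{naive subsampling:} & b_i=\nabla U_i, & \nu=N/n,\\[2pt]
\text{control variates:} & b_i=\nabla U_i-\nabla U_i(x^*), & \nu=1.
\end{array}
\]
Taking $n=N$ gives the Euler method with full gradients. In both cases
$\sum_i b_i=\nabla U$, so
\begin{equation}\label{eq:noisy}
\theta_{k+1}=F(\theta_k)+h\zeta_k+\sqrt{2h}\,\xi_k,\qquad F(x)=x+h\nabla U(x),
\end{equation}
where $\E[\zeta_k\mid\theta_k]=0$ and $\xi_k$ is independent of
$(\theta_k,\zeta_k)$.

Let $f$ be $1$-Lipschitz. We estimate $\pi(f)$ by averaging $f(\theta_K)$ over $P$
independent paths of $K$ steps. The mean squared error and the cost of this
estimator are
\begin{equation}\label{eq:mse}
\MSE=\bigl(\E f(\theta_K)-\pi(f)\bigr)^2+\frac{\V f(\theta_K)}{P},
\qquad \cost=PKn .
\end{equation}
As in \citet{NDHVSZ}, the work of locating $x^*$ is not counted.

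\subsection*{Additional Notation}
The relation $a\preceq b$ means $a\le Cb$, where $C$ depends only on $d$ and the
constants $\mu,L,D,C_0$ of Section~\ref{sec:assumptions}. If it holds in both
directions we write $a\asymp b$. For a scalar or vector valued function $w$, we
put $\|w\|_\infty=\sup_x|w(x)|$ and write $\Lip(w)$ for its Lipschitz constant,
both in the Euclidean norm. Throughout, $0<\epsilon\le1/2$.

\subsection{Main Results}

The main theorem of \citet{NDHVSZ} asserts that $\MSE\preceq\epsilon^2$ can be
reached with $\cost\preceq R\log\epsilon^{-1}$, where for the two schemes
\begin{equation}\label{eq:claim}
R_{\rm naive}=\begin{cases}
N,&\epsilon^{-1}\preceq\sqrt N,\\
\epsilon^{-2},&\sqrt N\preceq\epsilon^{-1}\le N^2,\\
\epsilon^{-3}N^{-2},&N^2\preceq\epsilon^{-1},
\end{cases}
\qquad
R_{\rm cv}=\begin{cases}
1,&\epsilon^{-1}\preceq\sqrt N,\\
\epsilon^{-2}N^{-1},&\sqrt N\preceq\epsilon^{-1}\le N,\\
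\epsilon^{-3}N^{-2},&N\preceq\epsilon^{-1}.
\end{cases}
\end{equation}
Let $\delta=\min(1,\epsilon\sqrt N)$ be the accuracy relative to the width of the
posterior. Under the same assumptions we prove the following.
\begin{enumerate}
\item[(R1)] For every batchsize, $\MSE\le\epsilon^2$ can be reached with
$\cost\preceq n\nu\,\delta^{-3}\log(2/\delta)$; see Theorem~\ref{thm:cost}. Here
$n\nu=N$ for naive subsampling, and $n\nu=1$ for control variates with $n=1$.
\item[(R2)] In particular the first line of \eqref{eq:claim} holds for both
schemes, even without the logarithm. In its original form it already follows from
a second moment bound; see Remark~\ref{rem:first}.
\item[(R3)] For small $\delta$ the order in (R1) is optimal, logarithm included;
see Theorem~\ref{thm:lower}. As a consequence, the second and third lines of
\eqref{eq:claim} are false for both schemes; see Corollary~\ref{cor:false}.
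\end{enumerate}
Remark~\ref{rem:smooth} shows that all three lines for control variates become
true if $f$ and $U$ satisfy additional smoothness bounds.

\subsection{Assumptions}\label{sec:assumptions}

We use the hypotheses of \citet{NDHVSZ}, with their labels \textbf{S1}--\textbf{S4}.
Their condition on the starting point is listed as \textbf{S5}. The positive
constants $\mu,L,D,C_0$ do not depend on $N$.
\begin{itemize}
\item[\textbf{S1}] $U$ is $m$-strongly concave, with $m>0$.
\item[\textbf{S2}] $\nabla U$ is $M$-Lipschitz.
\item[\textbf{S3}] Each $U_i$ is $\mu$-strongly concave and each $\nabla U_i$ is
$L$-Lipschitz.
\item[\textbf{S4}] The modes $x_i^*$ of the $U_i$ satisfy
$\frac1N\sum_i|x_i^*-x^*|^2\le D^2$.
\item[\textbf{S5}] $\E|\theta_0-x^*|^2\le C_0/N$.
\end{itemize}
Whenever \textbf{S3} is assumed we take $m=\mu N$ and $M=LN$. Since $\pi$ has
Gaussian tails, integration by parts gives
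\begin{equation}\label{eq:ibp}
\int\langle\nabla U,v\rangle\,d\pi=-\int\operatorname{div}v\,d\pi
\end{equation}
for every smooth Lipschitz vector field $v$. The choice $v(x)=x-x^*$ and
\textbf{S1} yield
\begin{equation}\label{eq:pimoment}
\int|x-x^*|^2\,\pi(dx)\le d/m .
\end{equation}

\section{Euler method with full gradients}\label{sec:full}

In this section we assume only \textbf{S1}, \textbf{S2} and $0<h\le1/M$. Put
$\rho=1-mh$. The symmetric matrix $\nabla F=I+h\nabla^2U$ has its eigenvalues in
$[0,\rho]$, so $F$ is $\rho$-Lipschitz. With $\xi$ standard Gaussian, define
\[
H_tw(x)=\E\,w(x+\sqrt{2t}\,\xi),\qquad Qw=(H_hw)\circ F,\qquad g_k=Q^kf .
\]
Thus $H_t$ is the heat semigroup and $Q$ is one Euler step. Both act on vector
fields componentwise. In proving bounds on the bias we may assume that $f$ is
smooth, since $H_sf$ is $1$-Lipschitz and tends uniformly to $f$ as $s\to0$. The
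chain rule gives
\begin{equation}\label{eq:chain}
\nabla g_{k+1}=(I+h\nabla^2U)\,Q\nabla g_k,
\qquad\text{and hence}\qquad \|\nabla g_k\|_\infty\le\rho^k .
\end{equation}

\subsection{Controlling second derivatives}

The first lemma says that the contraction $F$ does not weaken the smoothing effect
of the Gaussian noise.

\begin{lemma}\label{lem:smooth}
For every bounded smooth vector field $w$, every $t>0$ and every $j\ge0$,
\[
\Lip(H_tQ^jw)\le\frac{\|w\|_\infty}{\sqrt{2(t+jh)}} .
\]
\end{lemma}

\begin{proof}
Scaling and taking inner products with unit vectors reduces the claim to scalar
$w$ with $|w|\le1$. Let $\mathcal C_s$ be the set of smooth $u$ with
$u^2+2s|\nabla u|^2\le1$ everywhere, so that $w\in\mathcal C_0$. For
$u\in\mathcal C_s$ we have
$\sqrt{2t}\,\nabla H_tu(x)=\E[\xi\,u(x+\sqrt{2t}\,\xi)]$. Bessel's inequality for
the orthonormal family formed by $1$ and the coordinates of $\xi$, and Jensen's
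inequality, give respectively
\[
(H_tu)^2+2t|\nabla H_tu|^2\le H_t(u^2),\qquad
2s|\nabla H_tu|^2\le H_t(2s|\nabla u|^2).
\]
Adding these shows that $H_t$ maps $\mathcal C_s$ into $\mathcal C_{s+t}$.
Composition with the contraction $F$ preserves $\mathcal C_s$. Therefore
$H_tQ^jw\in\mathcal C_{t+jh}$.
\end{proof}

\begin{lemma}\label{lem:hess}
For $0<t\le h$,
\[
\Lambda(t):=\sum_{k\ge0}\Lip(\nabla H_tg_k)\le\frac{M}{m^{3/2}}\sqrt{\frac{2}{ht}} .
\]
\end{lemma}

\begin{proof}
Write \eqref{eq:chain} as $\nabla g_{k+1}=\rho\,Q\nabla g_k+w_{k+1}$, with
$w_{k+1}=h(\nabla^2U+mI)\,Q\nabla g_k$, and put $w_0=\nabla f$. Iterating, and
using $\|w_{k+1}\|_\infty\le h(M-m)\rho^k$, we get
\[
\nabla H_tg_k=\sum_{j=0}^k\rho^jH_tQ^jw_{k-j},\qquad
\sum_{k\ge0}\|w_k\|_\infty\le1+\frac{M-m}{m}=\frac Mm .
\]
Since $t+jh\ge t(j+1)$, Lemma~\ref{lem:smooth} gives
$\Lambda(t)\le\frac{M}{m\sqrt{2t}}\sum_{j\ge0}\rho^j/\sqrt{j+1}$. To bound this
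series, let $J\ge1$ be geometric with $\mathbb P(J>j)=\rho^j$. The series equals
$\E\sum_{i=1}^Ji^{-1/2}\le2\,\E\sqrt J\le2\sqrt{\E J}=2/\sqrt{mh}$.
\end{proof}

\subsection{Controlling the bias}

We now bound the error of the Euler method started from $\pi$.

\begin{theorem}\label{thm:full}
For every $K\ge0$ we have $|\pi(g_K)-\pi(f)|\le h\,d\,M^2m^{-3/2}$.
\end{theorem}

\begin{proof}
Let $x_t=x+t\nabla U(x)$ and $\varphi_k(t)=\int(H_tg_k)(x_t)\,\pi(dx)$. This
function is continuous on $[0,h]$, with $\varphi_k(0)=\pi(g_k)$ and
$\varphi_k(h)=\pi(g_{k+1})$. The gradient and the Hessian of $H_tg_k$ are bounded,
locally uniformly in $t>0$, so we may differentiate under the integral. By the
heat equation,
\[
\varphi_k'(t)=\int\Bigl[(\Delta H_tg_k)(x_t)
+\bigl\langle\nabla U(x),(\nabla H_tg_k)(x_t)\bigr\rangle\Bigr]\pi(dx).
\]
Apply \eqref{eq:ibp} to $v(x)=(\nabla H_tg_k)(x_t)$, whose divergence is
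$\tr[(\nabla^2H_tg_k)(x_t)(I+t\nabla^2U(x))]$. The Laplacians cancel, leaving
\begin{equation}\label{eq:identity}
\varphi_k'(t)=-t\int\tr\bigl[(\nabla^2H_tg_k)(x_t)\,\nabla^2U(x)\bigr]\,\pi(dx).
\end{equation}
The trace is at most $dM\Lip(\nabla H_tg_k)$ in absolute value. Integrate over
$t$, sum over $k<K$ and use Lemma~\ref{lem:hess}:
\begin{equation}\label{eq:disc}
|\pi(g_K)-\pi(f)|\le dM\int_0^ht\,\Lambda(t)\,dt
\le\frac{2\sqrt2}{3}\,\frac{h\,d\,M^2}{m^{3/2}} .
\end{equation}
Since $2\sqrt2<3$, the claim follows.
\end{proof}

\section{Euler method with subsampling}\label{sec:sub}

\subsection{Controlling the bias}

The gradient noise is centred, so it enters only at second order, and
Lemma~\ref{lem:hess} applies again.

\begin{theorem}\label{thm:bias}
Assume \textbf{S1}, \textbf{S2} and $0<h\le1/M$. Let $\theta_k$ follow
\eqref{eq:noisy} with $\E|\theta_0|<\infty$ and $\E|\zeta_k|^2\le\sigma^2$ for all
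$k$, and let $X\sim\pi$ be independent of $\theta_0$. Then for every $1$-Lipschitz
$f$ and every $K\ge0$,
\[
|\E f(\theta_K)-\pi(f)|\le e^{-mhK}\,\E|\theta_0-X|
+\frac{hM}{m^{3/2}}\,(dM+\sigma^2).
\]
\end{theorem}

\begin{proof}
For all $j$ and $k$,
\[
\E g_k(\theta_{j+1})-\E g_{k+1}(\theta_j)
=\E\bigl[(H_hg_k)(F(\theta_j)+h\zeta_j)-(H_hg_k)(F(\theta_j))\bigr].
\]
In the Taylor expansion of the right side, the linear term has mean zero and the
remainder contributes at most $\frac12h^2\sigma^2\Lip(\nabla H_hg_k)$ in absolute
value. Summed over $j+k=K-1$, the left sides telescope, so
\begin{equation}\label{eq:noise}
|\E f(\theta_K)-\E g_K(\theta_0)|\le\tfrac12h^2\sigma^2\Lambda(h)
\le\frac{hM\sigma^2}{m^{3/2}} .
\end{equation}
By \eqref{eq:chain}, $|\E g_K(\theta_0)-\pi(g_K)|\le\rho^K\,\E|\theta_0-X|$. Add
these two bounds to that of Theorem~\ref{thm:full}.
\end{proof}

\subsection{Controlling the variance}

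\begin{lemma}\label{lem:moment}
Assume \textbf{S1}--\textbf{S5} and $0<h\le m/(4M^2\nu)$. For both schemes and all
$k$,
\[
\V f(\theta_k)\le a_k:=\E|\theta_k-x^*|^2\preceq\frac1N,
\qquad \E|\zeta_k|^2\preceq N\nu .
\]
\end{lemma}

\begin{proof}
First, $\V f(\theta_k)\le\E(f(\theta_k)-f(x^*))^2\le a_k$. Next, the variance of a
sum sampled without replacement is $\frac{N-n}{N-1}\le1$ times its variance with
replacement. We have $|b_i(x)|\le L|x-x^*|+L|x_i^*-x^*|$ for naive subsampling and
$|b_i(x)|\le L|x-x^*|$ for control variates. In both cases,
\begin{equation}\label{eq:zeta}
\E|\zeta_k|^2\le\frac Nn\sum_{i=1}^N\E|b_i(\theta_k)|^2
\le2M^2\Bigl(a_k+\frac{D^2\nu}{N}\Bigr).
\end{equation}
Now subtract $x^*=F(x^*)$ from \eqref{eq:noisy} and expand the square. The cross
terms have mean zero, so \eqref{eq:zeta} and the bound on $h$ give
\begin{equation}\label{eq:rec}
a_{k+1}\le\rho^2a_k+h^2\,\E|\zeta_k|^2+2dh
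\le\Bigl(1-\frac{mh}2\Bigr)a_k+\frac{mh}{2}\Bigl(\frac{D^2}{N}+\frac{4d}{m}\Bigr).
\end{equation}
Hence $a_k\le\max(a_0,\,D^2/N+4d/m)\preceq1/N$. Inserting this in \eqref{eq:zeta}
gives the last claim.
\end{proof}

\begin{remark}\label{rem:first}
This lemma alone proves the first line of \eqref{eq:claim}. With $P=1$ and any
$K$, it combines with \eqref{eq:pimoment} to give $\MSE\le2a_K+2d/m\preceq1/N$,
and $1/N\preceq\epsilon^2$ in that range. With $h=m/(4M^2\nu)$, running for the
time $Kh\asymp N^{-1}\log\epsilon^{-1}$ used by \citet{NDHVSZ} costs
$\preceq n\nu\log\epsilon^{-1}$. The bias estimates are needed only to make the
error small compared with $N^{-1/2}$.
\end{remark}

\subsection{Cost bounds}

\begin{theorem}\label{thm:cost}
Assume \textbf{S1}--\textbf{S5} and let $\delta=\min(1,\epsilon\sqrt N)$. For
either scheme and every batchsize $1\le n\le N$ there are $h$, $K$ and $P$ such
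that $\MSE\le\epsilon^2$ for all $1$-Lipschitz $f$, and
\[
\cost\preceq n\nu\,\delta^{-3}\log(2/\delta).
\]
Thus for naive subsampling with any $n$, and for control variates with $n=1$,
\[
\cost_{\rm naive}\preceq\begin{cases}
N,&\epsilon^{-1}\preceq\sqrt N,\\
\epsilon^{-3}N^{-1/2}\log\frac2\delta,&\epsilon^{-1}\ge\sqrt N,
\end{cases}
\qquad
\cost_{\rm cv}\preceq\begin{cases}
1,&\epsilon^{-1}\preceq\sqrt N,\\
\epsilon^{-3}N^{-3/2}\log\frac2\delta,&\epsilon^{-1}\ge\sqrt N.
\end{cases}
\]
\end{theorem}

\begin{proof}
Suppose $N\nu h\le\mu/(4L^2)$. This is the condition of Lemma~\ref{lem:moment},
and it implies $h\le1/M$. By \textbf{S5} and \eqref{eq:pimoment},
$\E|\theta_0-X|\preceq N^{-1/2}$. Inserting Theorem~\ref{thm:bias} and
Lemma~\ref{lem:moment} in \eqref{eq:mse} gives
\[
\MSE\preceq\frac1N\Bigl(e^{-2mhK}+(N\nu h)^2+\frac1P\Bigr).
\]
Put $\gamma=c\delta$ for a sufficiently small constant $c\in(0,\frac12]$, and
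choose
\[
h=\frac{\gamma}{N\nu},\qquad
K=\Bigl\lceil\frac{\nu}{\mu\gamma}\log\frac1\gamma\Bigr\rceil,\qquad
P=\lceil\gamma^{-2}\rceil .
\]
Each of the three terms in parentheses is at most $\gamma^2$, so
$\MSE\le\delta^2/N\le\epsilon^2$. The product $PKn$ has the stated order.
\end{proof}

\begin{remark}
If we know only that $\E|\theta_0-x^*|^2\preceq1$, then by \eqref{eq:rec} a further
$\lceil2\log N/(mh)\rceil$ initial steps restore \textbf{S5}. The theorem then
holds with $\log(2N/\delta)$ in place of $\log(2/\delta)$. At
$\epsilon\asymp N^{-1/2}$ the two cost bounds become $N\log N$ and $\log N$.
\end{remark}

\begin{remark}\label{rem:smooth}
Suppose in addition that $\Lip(\nabla f)\preceq1$ and that $\nabla^2U$ is
$M_3$-Lipschitz in operator norm, with $M_3\preceq N$. Then \eqref{eq:chain} gives
$\Lip(\nabla g_{k+1})\le\rho^2\Lip(\nabla g_k)+hM_3\rho^k$, so
$\Lambda(t)\le\sum_k\Lip(\nabla g_k)\preceq1/(Nh)$. The first inequalities in
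\eqref{eq:disc} and \eqref{eq:noise} now bound the bias by a constant times
$N^{-1/2}e^{-mhK}+\nu h$. Choosing $\nu h\asymp\min(\epsilon,N^{-1})$,
$K=\lceil(mh)^{-1}\log\epsilon^{-1}\rceil$ and $P=\lceil\epsilon^{-2}/N\rceil$
gives $\MSE\preceq\epsilon^2$ with
\[
\cost\preceq n\nu\,\max(1,\epsilon^{-2}/N)\,\max(1,\epsilon^{-1}/N)\,
\log\epsilon^{-1}.
\]
Under these extra hypotheses we recover all of \eqref{eq:claim} for control
variates, and the range $\epsilon^{-1}\preceq N$ for naive subsampling.
\end{remark}

\section{Gaussian case}\label{sec:gauss}

It is well known that discretisation and subsampling inflate the variance in
Gaussian models \citep{VZT,NDHVSZ,BDM}. We turn this into a lower bound for every
choice of the parameters. To do so we start the chain slightly overdispersed, so
that the error from stopping early cannot cancel the other errors.

Let $d=1$ and let $N$ be even. Let half of the observations $y_i$ equal $1$ and
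half equal $-1$, and take
\begin{equation}\label{eq:model}
U_i(x)=-\tfrac12(x-y_i)^2,\qquad f(x)=|x|,\qquad\theta_0\sim\mathcal N(0,2/N).
\end{equation}
Then $\pi=\mathcal N(0,1/N)$, and \textbf{S1}--\textbf{S5} hold with $\mu=L=D=1$
and $C_0=2$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\delta_0>0$ with the following property. Consider
either scheme in the model \eqref{eq:model}, with any $h>0$, $K\ge0$, $P\ge1$ and
$1\le n\le N$. If $\delta=\epsilon\sqrt N\le\delta_0$ and $\MSE\le\epsilon^2$, then
\[
\cost\ge c\,n\nu\,\delta^{-3}\log(1/\delta).
\]
\end{theorem}

\begin{proof}
Put $\eta=Nh$, $r=1-\eta$ and $Z_k=\sqrt N\theta_k$. Then
\[
Z_{k+1}=rZ_k+\eta B_k+\sqrt{2\eta}\,\xi_k,
\]
where $B_k=\frac{\sqrt N}{n}\sum_{i\in\tau_k}y_i$ for naive subsampling and $B_k=0$
for control variates. In both cases the $B_k$ are independent, identically
distributed and centred, with
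\begin{equation}\label{eq:B}
\nu-1\le\E B_k^2\le\nu,\qquad\E B_k^4\le3\nu^2 .
\end{equation}
Indeed, for naive subsampling $\E B_k^2=\frac{N(N-n)}{n(N-1)}$. For the fourth
moment we use \citet[Theorem~4]{H}: the mean of a continuous convex function of a
sample sum is no larger without replacement than with replacement. A sum of $n$
independent random signs has fourth moment at most $3n^2$.

Let $A=\sum_{j<K}r^{2j}$, so that $(2\eta-\eta^2)A=1-r^{2K}$. The Gaussian part of
$Z_K$ has variance $2r^{2K}+2\eta A=1+r^{2K}+\eta^2A$. Hence $Z_K$ has the law of
$G+Y$, where
\[
Y=r^KG'+\eta\sum_{j<K}r^j(G_j+B_j)
\]
and $G,G',G_0,G_1,\dots$ are standard Gaussians, independent of each other and of
the $B_j$. By \eqref{eq:B},
\begin{equation}\label{eq:q}
q:=\E Y^2\ge r^{2K}+\eta^2A\nu .
\end{equation}
Also $\E(G_j+B_j)^4\le3+6\nu+3\nu^2\le12\,\bigl(\E(G_j+B_j)^2\bigr)^2$. Expanding
the fourth power of a sum of independent centred variables therefore gives
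$\E Y^4\le12q^2$. The Paley--Zygmund inequality yields
$\mathbb P(Y^2\ge q/2)\ge q^2/(4\,\E Y^4)\ge1/48$.

The function $\psi(y)=\E|G+y|-\E|G|$ satisfies $\psi(0)=\psi'(0)=0$, and $\psi''$
is twice the standard Gaussian density. Thus $\psi(y)\succeq\min(y^2,1)$, and so
$\E\psi(Y)\succeq\min(q,1)$. The function $y\mapsto\V|G+y|$ is continuous and
positive and tends to $1$ at infinity. Conditioning on $Y$ thus shows that
$\V|Z_K|\succeq1$. By \eqref{eq:mse},
\[
\delta^2\ge N\cdot\MSE=\bigl(\E\psi(Y)\bigr)^2+\frac{\V|Z_K|}{P}
\succeq\min(q,1)^2+\frac1P .
\]
So $P\succeq\delta^{-2}$ and, if $\delta_0$ is small, $q\le C\delta\le1/4$ for an
absolute constant $C$.

It remains to bound $K$. By \eqref{eq:q} we have $r^{2K}\le1/4$, so $K\ge1$ and
$A\ge1$, and then $\eta\le1/2$. Since $2\eta A\ge1-r^{2K}\ge3/4$, \eqref{eq:q} also
gives $\eta\nu\le3C\delta$. Finally $e^{-4\eta K}\le r^{2K}\le C\delta$. Hence,
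for small $\delta_0$,
\[
K\ge\frac1{4\eta}\log\frac1{C\delta}\succeq\frac\nu\delta\log\frac1\delta .
\]
Multiplying by $Pn$ finishes the proof.
\end{proof}

\begin{corollary}\label{cor:false}
For both schemes, the second and third lines of \eqref{eq:claim} are false under
\textbf{S1}--\textbf{S5}. They fail by a positive power of $N$ along
$\epsilon=N^{-a}$, for every $a>1/2$.
\end{corollary}

\begin{proof}
Fix $C>0$ and apply Theorem~\ref{thm:lower} with accuracy $CN^{-a}$ and large even
$N$. Naive subsampling costs at least a constant times $N^{3a-1/2}\log N$, whereas
\eqref{eq:claim} allows only $N^{\max(2a,\,3a-2)}\log N$. With control variates the
corresponding exponents are $3a-3/2$ and $\max(2a-1,\,3a-2)$. In each pair the
first exponent is strictly larger when $a>1/2$.
\end{proof}

One source of the discrepancy is the stepsize $h\asymp\min(\epsilon,N^{-1})$ used
in deriving \eqref{eq:claim}, which suits a bias of order $h$. In the model
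\eqref{eq:model} with full gradients and $Nh\le1$, the variance of $\theta_K$ tends
to $N^{-1}(1-Nh/2)^{-1}$. The limiting bias for $f(x)=|x|$ is therefore of order
$h\sqrt N$.

\section{Conclusion}\label{sec:conclusion}

The two main conclusions of \citet{NDHVSZ} survive the correction of their
theorem. For every sufficiently small relative accuracy $\delta$, the worst-case
cost of SGLD has the same order for all batchsizes, and a control variate at the
mode lowers that order by a factor $N$. The dependence on the accuracy is
$\delta^{-3}\log(1/\delta)$ in both cases. The lower bound concerns the average of
the endpoints of independent paths with a constant stepsize. It does not cover
ergodic averages, extrapolation or multilevel estimators, and we make no claim of
optimality in the dimension or the condition number.

\begin{thebibliography}{99}

\bibitem[Altschuler and Chewi(2023)]{AC}
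J.~M. Altschuler and S.~Chewi. Shifted composition I: Harnack and reverse
transport inequalities. arXiv:2311.14520, 2023.

\bibitem[Baker et~al.(2019)]{BFFN}
J.~Baker, P.~Fearnhead, E.~B. Fox and C.~Nemeth. Control variates for stochastic
gradient MCMC. \emph{Statistics and Computing}, 29:599--615, 2019.

\bibitem[Bakry et~al.(2014)]{BGL}
D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion
Operators}. Springer, 2014.

\bibitem[Brosse et~al.(2018)]{BDM}
N.~Brosse, A.~Durmus and \'E.~Moulines. The promises and pitfalls of stochastic
gradient Langevin dynamics. In \emph{Advances in Neural Information Processing
Systems}, 2018. arXiv:1811.10072.

\bibitem[Dalalyan(2017)]{D}
A.~S. Dalalyan. Theoretical guarantees for approximate sampling from smooth and
log-concave densities. \emph{J. R. Stat. Soc. B}, 79:651--676, 2017.

\bibitem[Dalalyan and Karagulyan(2019)]{DK}
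A.~S. Dalalyan and A.~Karagulyan. User-friendly guarantees for the Langevin Monte
Carlo with inaccurate gradient. \emph{Stochastic Process. Appl.},
129:5278--5311, 2019.

\bibitem[Durmus et~al.(2019)]{DMM}
A.~Durmus, S.~Majewski and B.~Miasojedow. Analysis of Langevin Monte Carlo via
convex optimization. \emph{J. Mach. Learn. Res.}, 20(73), 2019.

\bibitem[Gorham et~al.(2016)]{GDVM}
J.~Gorham, A.~B. Duncan, S.~J. Vollmer and L.~Mackey. Measuring sample quality
with diffusions. arXiv:1611.06972, 2016.

\bibitem[Hoeffding(1963)]{H}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[Majka et~al.(2026)]{MNSWZ}
M.~B. Majka, T.~Nagapetyan, {\L}.~Szpruch, Y.~Wu and D.~Zhuang. On the
computational cost of stochastic gradient Langevin dynamics. arXiv:2609.17750,
2026.

\bibitem[Mattingly et~al.(2010)]{MST}
J.~C. Mattingly, A.~M. Stuart and M.~V. Tretyakov. Convergence of numerical
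time-averaging and stationary measures via Poisson equations. \emph{SIAM J. Numer.
Anal.}, 48:552--577, 2010.

\bibitem[Nagapetyan et~al.(2017)]{NDHVSZ}
T.~Nagapetyan, A.~B. Duncan, L.~Hasenclever, S.~J. Vollmer, L.~Szpruch and
K.~Zygalakis. The true cost of stochastic gradient Langevin dynamics.
arXiv:1706.02692, 2017.

\bibitem[Paulin and Whalley(2026a)]{PaWa}
D.~Paulin and P.~A. Whalley. Theoretical guarantees for stochastic gradient
sampling methods via Gaussian convolution inequalities. arXiv:2604.24632, 2026a.

\bibitem[Paulin and Whalley(2026b)]{PaWb}
D.~Paulin and P.~A. Whalley. Theoretical guarantees for stochastic gradient
Langevin dynamics. arXiv:2610.01651, 2026b.

\bibitem[Pedrotti and Whalley(2026)]{PeW}
F.~Pedrotti and P.~A. Whalley. Wasserstein mixing time of the unadjusted Langevin
algorithm. arXiv:2608.02430, 2026.

\bibitem[Talay and Tubaro(1990)]{TT}
D.~Talay and L.~Tubaro. Expansion of the global error for numerical schemes
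solving stochastic differential equations. \emph{Stochastic Anal. Appl.},
8:483--509, 1990.

\bibitem[Vollmer et~al.(2016)]{VZT}
S.~J. Vollmer, K.~C. Zygalakis and Y.~W. Teh. Exploration of the (non-)asymptotic
bias and variance of stochastic gradient Langevin dynamics. \emph{J. Mach. Learn.
Res.}, 17(159), 2016.

\bibitem[Welling and Teh(2011)]{WT}
M.~Welling and Y.~W. Teh. Bayesian learning via stochastic gradient Langevin
dynamics. In \emph{Proceedings of the 28th International Conference on Machine
Learning}, pages 681--688, 2011.

\bibitem[Ye et~al.(2026)]{YWLK}
X.~Ye, Y.~Wang, G.~Lin and C.~X. Kong. Stochastic gradient Leimkuhler--Matthews
integrator with second order discretization error. arXiv:2610.24781, 2026.

\end{thebibliography}
\end{document}
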